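\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\cO}{\mathcal O}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1_\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hf}{H_{\rm fin}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Obs}{Obs}
\DeclareMathOperator{\re}{Re}

\title{The cost of approximate controllability for time-fractional\\ Stokes equations with and without noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the size of approximate controls for the Stokes system with a Caputo derivative of order $\eta\in(0,1)$ and dissipation of order $\alpha\in(1,2)$, in a smooth bounded domain of dimension two or three. The control acts on an open subset which is not dense. Without noise, the logarithm of the cost of moving from rest to within $\eps$ of a nonzero finite sum of eigenfunctions has order
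\[
(\log\tfrac1\eps)^{\frac{2-\alpha-\eta}{2-2\eta}}\quad\text{if }\alpha+\eta<2,
\qquad
(\log\log\tfrac1\eps)^{\frac{2-\eta}{2-2\eta}}\quad\text{if }\alpha+\eta=2.
\]
Our lower and upper bounds agree up to constants for rational $\alpha$, and up to a power of the next iterated logarithm otherwise. If $\eta>1/2$ and a bounded noise is nondegenerate in some direction supported outside the control region, then the mean-square cost of approaching any deterministic target is at least $c\eps^{-2\eta/(2\eta-1)}$. An example attains this rate. We also obtain versions for the Navier-Stokes equations, for small targets without noise (with $\alpha>5/4$ in dimension three) and for solutions with bounded fourth moments with noise.
\end{abstract}

\section{Introduction}

Approximate controllability says that every target can be reached with an arbitrarily small error $\eps$. The smallest norm of a control which does this is called the cost. For the heat equation the cost was studied by Fern\'andez-Cara and Zuazua \cite{FZ}. In that case finite sums of eigenfunctions can be reached exactly, so their cost stays bounded as $\eps\to0$. The method of Lebeau and Robbiano \cite{LR} gives the same conclusion for spectral dissipation of any order $\alpha>1$; see Micu and Zuazua \cite{MZ} and Miller \cite{M06}. Negative results for lower orders are proved in those two papers and by Koenig \cite{Ko}. Chaves-Silva and Lebeau \cite{CL} obtained the spectral inequality which makes the method available for the Stokes operator.

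Less is known when the time derivative is fractional. Fujishiro and Yamamoto \cite{FY} proved approximate controllability by interior controls, and Warma \cite{W} treated exterior controls for space-time fractional diffusion. L\"u and Zuazua \cite{LZ} showed that such systems cannot in general be brought to rest and kept there. Null controllability at the terminal time alone is examined in \cite{TN}; see also the survey \cite{CCEM}.

Chaudhary, Reich and Nieto \cite{CRN} consider Navier-Stokes equations which combine a Caputo derivative, dissipation of order $\alpha\in(1,2)$ and noise. Their controllability theorem assumes that the linear system is approximately controllable and that the noise coefficient and the convective term are uniformly bounded. A bounded quadratic map is zero, so the basic case is the Stokes system. Their example has no convective term either, and its target is a single eigenfunction. The theorem gives no rate. We determine how good a rate can be for localized controls.

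Let $\cO\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected open set with smooth boundary, and let $\omega\subset\cO$ be open. We study
\begin{equation}\label{eq}
{}^CD^\eta z=-A^{\alpha/2}z+G(z)+P\one v+\sum_m\hbar_m(t,z)\frac{dW_m}{dt},\qquad z(0)=z_0,
\end{equation}
on a fixed interval $[0,T]$. Here $\eta\in(0,1)$, $\alpha\in(1,2)$, $P$ is the Helmholtz projection, $A$ is the no-slip Stokes operator, $v$ is the control, and the $W_m$ are independent Brownian motions. Either $G=0$ (Stokes) or $G(z)=-P(z\cdot\nabla)z$ (Navier-Stokes). The viscosity has been made equal to one by rescaling time.

Our main result, Theorem \ref{T1}, concerns the Stokes system without noise and targets which are finite sums of eigenfunctions. For $\alpha+\eta\le2$ it shows that their cost is unbounded, and it finds the growth exponents displayed in the abstract. We know of no earlier estimate of this growth, from either side. The restriction $\alpha+\eta\le2$ is necessary (Proposition \ref{P1}). The estimates pass to small targets for the Navier-Stokes system when $\alpha>(d+2)/4$ (Corollary \ref{C1}). Theorem \ref{T2} gives a much larger, polynomial, lower bound when $\eta>1/2$ and a bounded noise acts outside $\overline\omega$. The example in Section 4 shows that its exponent is optimal for the Stokes system.

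The proof of Theorem \ref{T1} represents a control by an entire function of the spectral parameter, as in Djrbashian's Paley-Wiener theory for Mittag-Leffler kernels \cite{Dj}. For the upper bound we build an infinite product, in the spirit of the moment method \cite{FR}. It replaces the missing semigroup in Miller's form \cite{M10} of the Lebeau-Robbiano iteration. For the lower bound we pair the entire function with the Stokes resolvent. A Carlson-type argument makes the result very small on an arc, and we transfer this smallness to the target frequency across all sheets of the logarithm. The second step is where the finite time horizon enters the exponent. The dependencies are as follows.
\[
\begin{array}{lcl}
\text{Lemmas \ref{ML}, \ref{SI}, \ref{syn}, \ref{sym}}&\longrightarrow&\text{upper bound in Theorem \ref{T1}, Proposition \ref{P1}}\\
\text{Lemmas \ref{ML}, \ref{harm}, \ref{vort}, \ref{res}}&\longrightarrow&\text{lower bound in Theorem \ref{T1}}\\
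\text{Lemma \ref{ML}}&\longrightarrow&\text{Theorem \ref{T2}}\\
\text{Theorem \ref{T2}, Lemmas \ref{vort}, \ref{res}}&\longrightarrow&\text{Proposition \ref{P2}}
\end{array}
\]

\section{Notations and preliminaries}

Let $H$ be the closure in $L^2(\cO)^d$ of the smooth, compactly supported, divergence-free fields. We write $\|\cdot\|$ for the $L^2$ norm. The inner product $\langle\cdot,\cdot\rangle$ is extended \emph{bilinearly} to complex fields. Controls take values in $U=L^2(\omega)^d$ and are extended by zero. The letters $c,C$ denote positive constants which may change from line to line.

Put $\Lambda=A^{1/2}$ and $A_\alpha=\Lambda^\alpha$. Let $(e_k)$ be a real orthonormal basis of $H$ with $\Lambda e_k=\xi_ke_k$ and $0<\xi_1\le\xi_2\le\cdots$. Let $\Pi_X$ be the projection onto the modes with $\xi_k\le X$, and set
\[
\Hf=\bigcup_X\Pi_XH,\qquad R(\xi)=(A-\xi^2)^{-1}.
\]
We use the standard facts $\|\curl u\|=\|\Lambda u\|$ on $D(\Lambda)$ and $\|u\|_{H^\beta}\le C\|\Lambda^\beta u\|$ on $D(\Lambda^\beta)$, $\beta\ge0$. The formal adjoint $\curl^*$ equals $\curl$ if $d=3$ and $(\partial_2,-\partial_1)$ if $d=2$.

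Three exponents will appear throughout:
\[
\rho=\frac{\alpha}{2-\eta},\qquad \sigma=\frac\alpha\eta,\qquad
\kappa=\frac{2-\eta}{2-2\eta}=\frac{\sigma}{\sigma-\rho}.
\]
Note that $\rho>1/2$ and $\sigma>1$, and that $\rho\le1$ exactly when $\alpha+\eta\le2$.

Let $E_{\eta,\beta}(z)=\sum_{n\ge0}z^n/\Gamma(\eta n+\beta)$ and $E_\eta=E_{\eta,1}$. Define
\[
k(t,\lambda)=t^{\eta-1}E_{\eta,\eta}(-\lambda t^\eta),\qquad K(t)=k(t,A_\alpha),\qquad M_\eta(t)=E_\eta(-t^\eta A_\alpha).
\]
Let $S$ be the closed sector $|\arg\lambda|\le\pi-\pi\eta/2$. Put $h(\lambda)=0$ on $S$ and $h(\lambda)=\re(-\lambda)^{1/\eta}$ elsewhere. Thus $h(-s^\eta)=\re s$ when $\re s\ge0$.

\begin{lemma}[{\cite[Theorems 1.5 and 1.6]{Po}, \cite{GKMR}}]\label{ML}
For $\lambda\in\mathbb C$,
\[
|E_\eta(-\lambda)|\le Ce^{h(\lambda)},\qquad |E_{\eta,\eta}(-\lambda)|\le C(1+|\lambda|)^{1/\eta}e^{h(\lambda)}.
\]
For $x\ge0$ and real $\beta$,
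\[
0<E_\eta(-x)\le1,\qquad |E_{\eta,\beta}(-x)|\le \frac{C_\beta}{1+x},\qquad E_\eta(x)\ge\max\{1+x,\,c\exp(x^{1/\eta})\}.
\]
For $\lambda>0$, the function $k(\cdot,\lambda)$ is integrable on $(0,\infty)$ and has Laplace transform $(s^\eta+\lambda)^{-1}$ on $\re s\ge0$.
\end{lemma}

The series gives $\partial_tk=t^{\eta-2}E_{\eta,\eta-1}(-\lambda t^\eta)$ and $k-t^{\eta-1}/\Gamma(\eta)=-\lambda t^{2\eta-1}E_{\eta,2\eta}(-\lambda t^\eta)$. Hence, for $0\le\beta\le\alpha$,
\begin{equation}\label{K}
\|\Lambda^\beta K(t)\|\le Ct^{\eta(1-\beta/\alpha)-1},\quad \|K'(t)\|\le Ct^{\eta-2},\quad
\Big\|K(t)g-\frac{t^{\eta-1}}{\Gamma(\eta)}g\Big\|\le Ct^{2\eta-1}\|A_\alpha g\|.
\end{equation}

\begin{lemma}[\cite{CL}]\label{SI}
If $\omega$ is nonempty, then $\|u\|\le Ce^{CX}\|\one u\|$ for all $X>0$ and $u\in\Pi_XH$.
\end{lemma}

It follows that there is $D\ge1$ such that
\begin{equation}\label{spec}
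\|u\|\le e^{DX}\big(\|\one u\|+\|(1-\Pi_X)u\|\big),\qquad u\in H,\ X\ge1.
\end{equation}

\begin{lemma}[see \cite{ARRV}]\label{harm}
(a) If $V$ is harmonic in a ball and $B_r$ are the concentric balls, then $\log\|V\|_{L^2(B_r)}$ is convex in $\log r$.

(b) Let $Z=(-a,a)\times\cO$, let $Z_0\subset Z$ be compact and let $B\Subset\cO$ be a ball. There are $C$ and $\theta_0\in(0,1)$ such that every bounded harmonic function $V(s,x)$ on $Z$ with $\partial_sV(0,\cdot)=0$ satisfies
\[
\sup_{Z_0}|V|\le C\|V(0,\cdot)\|_{H^1(B)}^{\theta_0}\big(\sup_Z|V|\big)^{1-\theta_0}.
\]
\end{lemma}

Part (a) follows from the expansion in spherical harmonics. Part (b) is the interior H\"older stability of the Cauchy problem. We also use \emph{Poisson's inequality}: if $f$ is bounded and holomorphic in a half-plane and continuous up to the boundary, then $\log|f|$ is at most the Poisson integral of its boundary values.

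When noise is present, we assume that $\eta>1/2$ and that $\hbar=(\hbar_m):[0,T]\times H\to\ell^2(H)$ is measurable, and Lipschitz with linear growth in $z$ uniformly in $t$. Admissible controls are then progressively measurable, with $\|v\|_{ad}^2=\EE\int_0^T\|v\|^2dt<\infty$.

\begin{definition}
A mild solution of \eqref{eq} is a progressively measurable $H$-valued process with $\sup_t\EE\|z(t)\|^2<\infty$ such that, for each $t$, almost surely,
\begin{equation}\label{mild}
z(t)=M_\eta(t)z_0+\int_0^tK(t-s)[G(z(s))+P\one v(s)]\,ds+\sum_m\int_0^tK(t-s)\hbar_m(s,z(s))\,dW_m(s).
\end{equation}
In the Navier-Stokes case this identity is tested against $\varphi\in D(A^2)\subset W^{1,\infty}$, with $\langle G(z),\varphi\rangle=\int z\otimes z:\nabla\varphi$.
\end{definition}

The controllability operator and the corresponding observation are
\[
L_Tv=\int_0^TK(t)P\one v(T-t)\,dt,\qquad \Obs(\varphi)=\int_0^T\|\one K(t)\varphi\|\,dt.
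\]
By \eqref{K}, $L_T$ is bounded on $L^p(0,T;U)$ when $p>1/\eta$.

\begin{definition}
For $y\in H$, $\eps\ge0$ and $1/\eta<p\le\infty$, the cost is
\[
\mathcal C_p(y,\eps)=\inf\{\|v\|_{L^p(0,T;U)}:\ \|L_Tv-y\|\le\eps\}.
\]
\end{definition}

We will use the usual duality principle:
\begin{equation}\label{dual}
|\langle y,\varphi\rangle|\le N\Obs(\varphi)+\eps\|\varphi\|\ \text{ for all }\varphi\in H
\quad\Longrightarrow\quad \mathcal C_\infty(y,\eps)\le N.
\end{equation}
Indeed, by the Hahn-Banach theorem, the functional $(\one K(\cdot)\varphi,\varphi)\mapsto\langle y,\varphi\rangle$ extends to $L^1(0,T;U)\times H$ with the same bound. Representing the extension gives $y=L_Tv+r$ with $\|v\|_\infty\le N$ and $\|r\|\le\eps$.

\section{Cost of Controllability Results}

We refer to the following conditions:
\begin{enumerate}
\item[(1)] Both $\omega$ and $\cO\setminus\overline\omega$ are nonempty.
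\item[(2)] $\alpha+\eta\le2$.
\item[(3)] $\eta>1/2$, the map $\hbar$ is bounded, and there is a smooth divergence-free field $g$, compactly supported in $\cO\setminus\overline\omega$, such that $\inf_{t,z}\sum_m\langle\hbar_m(t,z),g\rangle^2>0$.
\end{enumerate}

We first identify functions of $A_\alpha$ which can be observed in time $T$.

\begin{lemma}\label{syn}
If $F$ is entire and $|F(\lambda)|\le M(1+|\lambda|)^{-2}e^{Th(\lambda)}$ on $\mathbb C$, then
\[
\|\one F(A_\alpha)\varphi\|\le M\Obs(\varphi),\qquad\varphi\in H.
\]
\end{lemma}

\begin{proof}
Set
\[
f(t)=\frac{\eta}{2\pi i}\int_{-i\infty}^{i\infty}e^{-st}F(-s^\eta)s^{\eta-1}\,ds.
\]
Then $|f|\le M/\pi$. For $t\ge T$ the integrand is bounded by $M|s|^{\eta-1}(1+|s|^\eta)^{-2}$ in the right half-plane. Closing the contour there gives $f(t)=0$. As $s$ runs up the imaginary axis, $\mu=-s^\eta$ traverses $\partial S$ in the positive direction. Fubini's theorem, Lemma \ref{ML} and Cauchy's formula therefore give
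\[
\int_0^Tk(t,\lambda)f(t)\,dt=\frac1{2\pi i}\int_{\partial S}\frac{F(\mu)}{\mu-\lambda}\,d\mu=F(\lambda),\qquad\lambda>0.
\]
Thus $F(A_\alpha)\varphi=\int_0^Tf(t)K(t)\varphi\,dt$, and the assertion follows.
\end{proof}

The next lemma provides a substitute for $e^{-\Lambda^\rho}$ which uses only a time $\tau$.

\begin{lemma}\label{sym}
Let $b=1/(2-\eta)$. There is $C=C(\eta)$ such that for each $\tau\in(0,1]$ some entire function $Q_\tau$ satisfies
\begin{align}
|Q_\tau(\lambda)|&\le(1+|\lambda|)^{-2}e^{\tau h(\lambda)},&&\lambda\in\mathbb C,\label{Q1}\\
\exp(-C\tau^{1-\kappa}-C\lambda^b)\le Q_\tau(\lambda)&\le\exp(-\lambda^b),&&\lambda\ge0.\label{Q2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: a product which is large on $S$.} Put $\mu_j=j^{2-\eta}$ and $Y(\lambda)=\prod_{j\ge1}(1+\lambda/\mu_j)$. This entire function has order $b<1$. For $\lambda\in S$ and $r>0$ we have $|r+\lambda|\ge c(r+|\lambda|)$. Since $0\le r^b-\lfloor r^b\rfloor\le\min(r^b,1)$,
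\begin{equation}\label{Y}
\log Y(\lambda)=\int_0^\infty\frac{\lambda\lfloor r^b\rfloor}{r(r+\lambda)}\,dr
=\frac{\pi\lambda^b}{\sin\pi b}+O\big(\log(2+|\lambda|)\big),\qquad\lambda\in S.
\end{equation}
Also $\re\lambda^b\ge0$ on $S$. Fix an integer $n\ge1$ such that $|Y(\lambda)|\ge c(1+|\lambda|)^{2-n}\exp(\re\lambda^b)$ on $S$. For an integer $J\ge1$ let
\[
Y_J(\lambda)=(1+\lambda/\mu_J)^{J+n}\prod_{j>J}(1+\lambda/\mu_j).
\]
On $S$, using $J!\ge(J/e)^J$, we find
\[
\Big|\frac{Y_J(\lambda)}{Y(\lambda)}\Big|\ge\Big(\frac{c(1+|\lambda|)}{\mu_J}\Big)^n\prod_{j\le J}\frac{c\mu_j}{\mu_J}\ge e^{-CJ}(1+|\lambda|)^n.
\]
For $\lambda\ge0$ we have $Y_J\le(1+\lambda)^nY$. Together with \eqref{Y}, these bounds give
\begin{equation}\label{YJ}
|Y_J(\lambda)|\ge e^{-CJ}(1+|\lambda|)^2e^{\re\lambda^b}\quad(\lambda\in S),\qquad
0<Y_J(\lambda)\le Ce^{C\lambda^b}\quad(\lambda\ge0).
\end{equation}

\emph{Step 2: removing the poles of $1/Y_J$.} Let $a=(1-\eta)/\eta$. For $j\ge J$ put
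\[
t_j=J^{-a}j^{-1-a},\qquad \delta_j=\frac1{E_\eta(t_j^\eta\mu_j)},\qquad w_j(\lambda)=1-\delta_jE_\eta(-t_j^\eta\lambda).
\]
Then $w_j(-\mu_j)=0$. Since $t_j\mu_j^{1/\eta}=(j/J)^a$, Lemma \ref{ML} gives
\[
\delta_j\le\min\{\tfrac12,\,Ce^{-(j/J)^a}\},\qquad |w_j(\lambda)|\le(1+C\delta_j)e^{t_jh(\lambda)},
\]
and $1-\delta_j\le w_j\le1$ on $[0,\infty)$. Moreover,
\[
\sum_{j>J}\delta_j\le CJ,\qquad (J+n)t_J+\sum_{j>J}t_j\le CJ^{-2a}.
\]
As $1/(2a)=\kappa-1$, we can choose $J\le C\tau^{1-\kappa}$ so that the last sum is at most $\tau$. The entire function $Z_J=w_J^{J+n}\prod_{j>J}w_j$ then satisfies
\[
|Z_J(\lambda)|\le e^{CJ+\tau h(\lambda)}\quad(\lambda\in\mathbb C),\qquad e^{-CJ}\le Z_J(\lambda)\le1\quad(\lambda\ge0).
\]
It vanishes at every zero of $Y_J$, with at least the same multiplicity. So $Q_\tau=e^{-C'J}Z_J/Y_J$ is entire. For large $C'=C'(\eta)$, \eqref{YJ} gives \eqref{Q2} and also $|Q_\tau|\le\frac12(1+|\lambda|)^{-2}$ on $S$.

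\emph{Step 3: the bound outside $S$.} Since $Y_J$ has order less than one, the minimum modulus theorem \cite[Chapter 8]{Ti} gives $|Y_J(\lambda)|\ge e^{-|\lambda|}$ on arbitrarily large circles centered at $0$. The function $(1+s^\eta)^2e^{-\tau s}Q_\tau(-s^\eta)$ is therefore $O(\exp(2|s|^\eta))$ on arbitrarily large semicircles in $\re s\ge0$. Its modulus is at most $1/2$ on the imaginary axis. Since $\eta<1$, the Phragm\'en-Lindel\"of principle gives the same bound in the half-plane. There $|1+s^\eta|^2\ge\frac12(1+|s|^\eta)^2$, which proves \eqref{Q1}.
\end{proof}

\begin{theorem}\label{T1}
Suppose that conditions (1) and (2) hold. Let $T>0$, $1/\eta<p\le\infty$ and $0\ne y\in\Hf$, and put
\[
I=I(\eps)=\int_1^{\log(1/\eps)}x^{-\rho}\,dx.
\]
There are $c,C>0$, independent of $\eps$, such that for all sufficiently small $\eps>0$,
\begin{equation}\label{main}
c\Big(\frac{I}{\log I}\Big)^\kappa\le\log\mathcal C_p(y,\eps)\le CI^\kappa.
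\end{equation}
If $\alpha$ is rational, the factor $\log I$ can be omitted, so that
\[
\log\mathcal C_p(y,\eps)\asymp
\begin{cases}
(\log\frac1\eps)^{\frac{2-\alpha-\eta}{2-2\eta}},&\alpha+\eta<2,\\[3pt]
(\log\log\frac1\eps)^{\frac{2-\eta}{2-2\eta}},&\alpha+\eta=2.
\end{cases}
\]
\end{theorem}

The lower bound requires a divergence-free test field which is supported away from $\omega$ and has prescribed low modes. Lemma \ref{SI} does not supply one, because $P$ is nonlocal. We therefore prove a spectral inequality for the vorticity. Its exponent is not meant to be optimal.

\begin{lemma}\label{vort}
Let $B\Subset\cO$ be a ball. For $X\ge2$ and $u\in\Pi_XH$,
\begin{equation}\label{curl}
\|u\|\le\exp(CX^\sigma)\|\curl u\|_{L^2(B)}.
\end{equation}
Consequently, for each unit vector $e_*\in\Pi_XH$ there is $\psi\in C_c^\infty(B)$ with
\[
\Pi_X\curl^*\psi=e_*,\qquad\|\psi\|_{H^1}\le\exp(CX^\sigma).
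\]
\end{lemma}

\begin{proof}
Normalize $\|\curl u\|=\|\Lambda u\|=1$. Since $-\Delta\curl e_k=\xi_k^2\curl e_k$, the function
\[
V(s,x)=c_0X^{-2}\curl(\cosh(s\Lambda)u)(x)
\]
is harmonic in $\mathbb R\times\cO$ and even in $s$. By the embedding $H^2\subset L^\infty$, we can fix $c_0$ so that $|V(s,x)|\le e^{X|s|}$.

The trace inequality on hypersurfaces parallel to $\partial\cO$ gives, for small $r$,
\[
\int_{\dist(x,\partial\cO)<r}|\curl u|^2\le Cr\|\curl u\|\,\|\curl u\|_{H^1}\le CrX.
\]
Hence, for a small fixed $c_1$,
\begin{equation}\label{big}
\sup\{|V(0,x)|:\dist(x,\partial\cO)\ge c_1/X\}\ge cX^{-2}.
\end{equation}

Let $r_*$ be such that every boundary point has an interior tangent ball of radius $r_*$. For $M\ge4$ put
\[
\theta=\frac{\log\big(M/(M-1+M^{-1})\big)}{\log\big(M/(M-2)\big)}.
\]
Then $\theta<1/2$, and $\theta\to1/2$ as $M\to\infty$. Fix $M$ with $\log_2(1/\theta)<\sigma$. Define
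\[
r_j=2^{-j}r_*/M,\qquad Z_j=\{(s,x):|s|\le Mr_j,\ x\in\cO,\ \dist(x,\partial\cO)\ge r_j\},\qquad m_j=\sup_{Z_j}|V|.
\]
We claim that
\begin{equation}\label{step}
m_{j+1}\le Cm_j^\theta e^{MXr_j}.
\end{equation}
Take $(s,x)\in Z_{j+1}$ and write $r=r_{j+1}$. If $\dist(x,\partial\cO)\ge2r$, then $|V(s,x)|\le\min(m_j,e^{MXr_j})$, which suffices. Otherwise let $x_c$ be the center of the interior ball of radius $Mr$ tangent at the boundary point nearest to $x$. Consider three balls in $\mathbb R^{d+1}$ centered at $(s,x_c)$. The ball of radius $(M-2)r$ lies in $Z_j$. The ball of radius $(M-1+M^{-1})r$ contains the ball of radius $r/M$ about $(s,x)$. The ball of radius $Mr$ lies in $[-Mr_j,Mr_j]\times\cO$. The mean value property and Lemma \ref{harm}(a) now give \eqref{step}.

We may assume $c_1<r_0$. Let $J$ be the first index with $r_J\le c_1/X$, so that $2^J\asymp X$. Since $\theta<1/2$, we have $\sum_{j<J}\theta^{J-1-j}r_j\le Jr_{J-1}\le CJ/X$. Iterating \eqref{step} gives
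\[
\log m_J\le\theta^J\log m_0+CJ.
\]
By \eqref{big} and the choice of $M$, it follows that $\log m_0\ge-C\theta^{-J}\log X\ge-CX^\sigma$.

On the other hand, $\|V(0,\cdot)\|_{H^2}\le C$. Interpolation gives $\|V(0,\cdot)\|_{H^1(B)}\le C\|\curl u\|_{L^2(B)}^{1/2}$, and Lemma \ref{harm}(b) yields $m_0\le e^{CX}\|\curl u\|_{L^2(B)}^{\theta_0/2}$. As $\|u\|\le1/\xi_1$, this proves \eqref{curl}.

Finally, choose $0\le\chi\in C_c^\infty(B)$ equal to one on a smaller ball. By \eqref{curl} for that ball, the form $\int\chi\curl u\cdot\curl u'$ is coercive on $\Pi_XH$ with constant $\exp(-CX^\sigma)$. So there is $u\in\Pi_XH$ with $\|u\|\le\exp(CX^\sigma)$ for which the form equals $\langle e_*,u'\rangle$ for all $u'\in\Pi_XH$. Take $\psi=\chi\curl u$.
\end{proof}

\begin{lemma}\label{res}
Let $B\Subset B'\Subset\cO$ be balls and let $0<\Theta<\pi$. For $\psi\in C_c^\infty(B)$, $|\arg\xi|=\Theta$ and $|\xi|\ge1$, there is $\psi_\xi\in C_c^\infty(B')$ such that
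\[
\|R(\xi)\curl^*\psi-\curl^*\psi_\xi\|\le Ce^{-c|\xi|}\|\psi\|.
\]
\end{lemma}

\begin{proof}
Let $w=(-\Delta-\xi^2)^{-1}\psi$ on $\mathbb R^d$. Choose $\chi\in C_c^\infty(B')$ equal to one near $\overline B$, and put $\psi_\xi=\chi w$. The field $\curl^*\psi_\xi$ is smooth, divergence-free and compactly supported, so $A$ acts on it as $-\Delta$. Hence
\[
(A-\xi^2)\curl^*\psi_\xi=\curl^*\psi-\curl^*(2\nabla\chi\cdot\nabla w+w\Delta\chi).
\]
The fundamental solution of $-\Delta-\xi^2$ is $e^{i\xi'|x|}/(4\pi|x|)$ if $d=3$ and $\frac i4H_0^{(1)}(\xi'|x|)$ if $d=2$, where $\xi'=\pm\xi$ has imaginary part $|\xi|\sin\Theta$. Thus $w$ and its derivatives of order at most two are bounded by $Ce^{-c|\xi|}\|\psi\|$ on the support of $\nabla\chi$. Apply $R(\xi)$, which is uniformly bounded on the two rays.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Write $L=\log(1/\eps)$.

\emph{Step 1: the upper bound.} Let $m$ be the least integer with $2^m\ge L$. With $D$ as in \eqref{spec}, put
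\[
d_j=\lceil4D\,2^{j(1-\rho)}\rceil,\qquad n_j=d_j+\dots+d_m\quad(0\le j\le m),\qquad n_{m+1}=0.
\]
Since $\rho\le1$, we have $n_0\le CI$. Let $\tau=\min(1,T)/n_0$ and $q=Q_\tau(A_\alpha)$. By \eqref{Q1} and Lemma \ref{syn}, $\|\one q^n\varphi\|\le\Obs(\varphi)$ for $1\le n\le n_0$. By \eqref{Q2}, $0<q\le e^{-\Lambda^\rho}$. Applying \eqref{spec} with $X=2^j$ gives
\[
\|q^{n_j}\varphi\|\le e^{D2^j}\big(\Obs(\varphi)+e^{-4D2^j}\|q^{n_{j+1}}\varphi\|\big).
\]
So the numbers $a_j=e^{-3D2^j}\|q^{n_j}\varphi\|$ satisfy $a_j\le e^{-2D2^j}\Obs(\varphi)+a_{j+1}$. Summing over $j$, we obtain
\[
\|q^{n_0}\varphi\|\le e^{3D}\big(\Obs(\varphi)+e^{-6L}\|\varphi\|\big).
\]
As $y\in\Hf$, the lower bound in \eqref{Q2} gives $\|q^{-n_0}y\|\le\exp(Cn_0\tau^{1-\kappa})\le\exp(CI^\kappa)$. Therefore
\[
|\langle y,\varphi\rangle|\le\exp(CI^\kappa)\big(\Obs(\varphi)+e^{-6L}\|\varphi\|\big).
\]
Because $\alpha>1$, we have $(1-\rho)\kappa<1/2$, and so $I^\kappa=o(L)$. For small $\eps$ the coefficient of $\|\varphi\|$ is thus at most $\eps$. Now \eqref{dual} gives the upper bound for $p=\infty$, and hence for every $p$.

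\emph{Step 2: two functions attached to a control.} Suppose that $z=L_Tv$ satisfies $\|z-y\|\le\eps$. Put
\[
N=1+\int_0^Tt^{\eta-1}\|v(T-t)\|\,dt\le1+C\|v\|_{L^p}.
\]
It suffices to bound $\log N$ from below. The function $F(\lambda)=\int_0^Tk(t,\lambda)v(T-t)\,dt$ is entire, and its values are fields which vanish outside $\omega$. It satisfies
\begin{equation}\label{F}
\|F(\lambda)\|\le CN(1+|\lambda|)^{1/\eta}e^{Th(\lambda)},\qquad\langle F(\xi_k^\alpha),e_k\rangle=\langle z,e_k\rangle.
\end{equation}

Fix a basis vector $e_*$, with frequency $\xi_*$, such that $\langle y,e_*\rangle\ne0$. Fix balls $B\Subset B'\Subset\cO\setminus\overline\omega$, and fix $X_0\ge4\max(1,\xi_*)$ with $y\in\Pi_{X_0}H$. Let $X\in[X_0,L]$. The constants below do not depend on $X$, $\eps$ or $v$. Lemma \ref{vort} gives $\psi\in C_c^\infty(B)$ such that
\[
\curl^*\psi=e_*+g',\qquad\Pi_Xg'=0,\qquad\|\psi\|+\|g'\|\le\mathcal G:=\exp(CX^\sigma).
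\]
Let $\Theta=\pi/(2\rho)\in[\pi/2,\pi)$ and let $S'$ be the closed sector $|\arg\xi|\le\Theta$. The map $\xi\mapsto\xi^\alpha$ sends $S'$ onto $S$. On $S'$, away from the poles of $R(\xi)g'$, define
\begin{align*}
\Phi(\xi)&=\big\langle F(\xi^\alpha),\,e_*+(\xi_*^2-\xi^2)R(\xi)g'\big\rangle,\\
\Psi(\xi)&=\Phi(\xi)-(\xi_*^2-\xi^2)\langle z,R(\xi)g'\rangle.
\end{align*}
Since $\langle y,R(\xi)g'\rangle=0$, the spectral theorem gives
\begin{equation}\label{close}
\|(\xi_*^2-\xi^2)R(\xi)g'\|\le C\mathcal G,\quad|\Phi(\xi)-\Psi(\xi)|\le C\mathcal Ge^{-L}
\qquad\text{if }|\xi|\le X/2\text{ or }|\arg\xi|=\Theta.
\end{equation}

The poles cancel in $\Psi$. Indeed,
\[
\Psi(\xi)=\langle F(\xi^\alpha),e_*\rangle+(\xi_*^2-\xi^2)\int_0^T\langle v(T-t),\mathfrak d(t,\xi,\Lambda)g'\rangle\,dt,
\qquad\mathfrak d(t,\xi,x)=\frac{k(t,\xi^\alpha)-k(t,x^\alpha)}{x^2-\xi^2}.
\]
For $x\ge4$ and $\xi\in S'$ we have $|\mathfrak d|\le Ct^{\eta-1}(1+|\xi|)^\sigma$. When $|\xi-x|\ge1$, this follows from Lemma \ref{ML} and $|\xi+x|\ge c$. When $|\xi-x|<1$, it follows from the maximum principle, since the singularity at $\xi=x$ is removable. Thus $\Psi$ is holomorphic inside $S'$, continuous on $S'$, and bounded there by $CN\mathcal G(1+|\xi|)^{\sigma+2}$.

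\emph{Step 3: smallness on an arc.} On $\partial S'$ we have $\Phi(\xi)=(\xi_*^2-\xi^2)\langle F(\xi^\alpha),R(\xi)\curl^*\psi\rangle$, and $F(\xi^\alpha)$ vanishes on $B'$. Lemma \ref{res}, \eqref{F} and \eqref{close} give
\[
|\Psi(\xi)|\le CN\mathcal G(1+|\xi|)^{\sigma+2}e^{-c\min(|\xi|,L)},\qquad\xi\in\partial S'.
\]
The variable $\zeta=\xi^\rho$ ranges over the right half-plane. We apply Poisson's inequality to the bounded function $(1+\zeta)^{-(\sigma+2)/\rho}\Psi$ at points of the arc
\[
\mathcal A=\{\xi:\ |\xi|=X/2,\ |\arg\xi|\le\pi/4\}.
\]
For these points, the Poisson kernel at $is$ is at least $cX^\rho s^{-2}$ when $s\ge X^\rho$. Also $\int_{X^\rho}^{L^\rho}s^{1/\rho-2}ds=\rho\int_X^Lx^{-\rho}dx$. Hence
\[
\log|\Psi|\le\log N+CX^\sigma-cX^\rho\int_X^Lx^{-\rho}\,dx\qquad\text{on }\mathcal A.
\]
Since $X^\rho\int_X^Lx^{-\rho}dx\le L$, \eqref{close} gives a bound of the same form for $\Phi$. Moreover, $X^\rho\int_1^Xx^{-\rho}dx\le X\log X\le CX^\sigma$. We conclude that
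\begin{equation}\label{arc}
\log|\Phi|\le\log N+CX^\sigma-cX^\rho I\qquad\text{on }\mathcal A.
\end{equation}

\emph{Step 4: return to the target frequency.} Because $F$ is entire and $\Pi_Xg'=0$, the function
\[
\widetilde\Phi(w)=\big\langle F(e^{\alpha w}),\,e_*+(\xi_*^2-e^{2w})R(e^w)g'\big\rangle
\]
is holomorphic on the whole half-plane $\re w\le\log(X/2)$. By \eqref{F}, the inequality $h(\lambda)\le|\lambda|^{1/\eta}$ and the first bound in \eqref{close}, we have $\log|\widetilde\Phi|\le\log N+CX^\sigma$ there. The better bound \eqref{arc} holds on the boundary segment $|\operatorname{Im}w|\le\pi/4$. At $w_*=\log\xi_*$ we have
\[
|\widetilde\Phi(w_*)|=|\langle z,e_*\rangle|\ge\tfrac12|\langle y,e_*\rangle|
\]
for small $\eps$. Let $\mathfrak m$ be the harmonic measure, seen from $w_*$, of the part of the boundary on which the better bound holds. Poisson's inequality gives
\begin{equation}\label{key}
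\log N\ge c\,\mathfrak m\,X^\rho I-CX^\sigma.
\end{equation}

The distance from $w_*$ to the boundary lies between $\log2$ and $C\log X$. Hence $\mathfrak m\ge c/\log X$. If $\alpha$ is rational with denominator $n$, then $\widetilde\Phi$ has period $2\pi in$, and the better bound holds on all the corresponding translates of the segment. The Poisson kernel varies by a bounded factor over each period, so in this case $\mathfrak m\ge c$.

Let $\ell=1$ for rational $\alpha$ and $\ell=\log I$ otherwise. Choose $X$ by
\[
X^{\sigma-\rho}=c_2I/\ell,
\]
where $c_2\in(0,1]$ is a constant. Since $\sigma-\rho>1-\rho\ge0$, we have $X_0\le X\le L$ for small $\eps$. Also $\log X\le(\sigma-\rho)^{-1}\log I$, so $\mathfrak m\ge c/\ell$ with $c$ independent of $c_2$. For small $c_2$, \eqref{key} becomes
\[
\log N\ge(c/c_2-C)X^\sigma\ge X^\sigma=(c_2I/\ell)^\kappa.
\]
This proves both lower bounds.
\end{proof}

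\begin{rmk}
Theorem \ref{T1} also applies to the stochastic Stokes system, for any Lipschitz $\hbar$. Taking expectations in \eqref{mild} gives $\EE z(T)=M_\eta(T)z_0+L_T\EE v$. The cost of bringing the mean to within $\eps$ of $z_T$ is therefore exactly $\mathcal C_2(z_T-M_\eta(T)z_0,\eps)$. We do not know whether the factor $\log I$ in \eqref{main} is needed for irrational $\alpha$.
\end{rmk}

The same tools show that condition (2) cannot be dropped.

\begin{prop}\label{P1}
If $\omega$ is nonempty and $\alpha+\eta>2$, then $\mathcal C_\infty(y,0)<\infty$ for all $T>0$ and $y\in\Hf$.
\end{prop}

\begin{proof}
For small $s>0$ let $q_s=Q_1(s^{2-\eta}A_\alpha)$. Lemmas \ref{syn} and \ref{sym} give a constant $\gamma\ge1$ such that
\[
\|\one q_s\varphi\|\le s^{-4}\Obs(\varphi),\qquad ce^{-\gamma s\Lambda^\rho}\le q_s\le e^{-s\Lambda^\rho}.
\]
Now $\rho>1$. Define $r>1$ by $r^{\rho-1}=2\gamma$, and put
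\[
s(X)=2D(3r+2)X^{1-\rho},\qquad a(X)=\|e^{-\gamma s(X)\Lambda^\rho}\varphi\|.
\]
Since $\gamma s(rX)=s(X)/2$, applying \eqref{spec} to $q_{s(X)}\varphi$ gives
\[
c\,a(X)\le e^{DX}\big(s(X)^{-4}\Obs(\varphi)+e^{-D(3r+2)X}a(rX)\big).
\]
For large $X$ this implies $e^{-3DX}a(X)\le e^{-DX}\Obs(\varphi)+e^{-3DrX}a(rX)$. Fix such an $X$ and sum along $X,rX,r^2X,\dots$, using $a\le\|\varphi\|$. We get $|\langle y,\varphi\rangle|\le Ca(X)\le C\Obs(\varphi)$, and \eqref{dual} applies with $\eps=0$.
\end{proof}

Since $\Hf$ is dense, the linear system is approximately controllable in every time for all the pairs $(\eta,\alpha)$ considered here. This is the linear hypothesis made in \cite{CRN}. We next restore the convective term.

\begin{coro}\label{C1}
Suppose that conditions (1) and (2) hold and that $(d+2)/4<\beta<\alpha$. Consider the Navier-Stokes system \eqref{eq} with $\hbar=0$ and $z_0=0$, and let $0\ne y\in\Hf$. Let $\mathcal N(\delta)$ be the infimum of $\|v\|_{L^\infty(0,T;U)}$ over controls which admit a solution $z\in C([0,T];D(\Lambda^\beta))$ with $\|z(T)-\delta y\|\le\delta^{3/2}$. Then, for small $\delta$, the quantity $\log(\mathcal N(\delta)/\delta)$ satisfies the bounds of Theorem \ref{T1} with $\eps=\delta$.
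\end{coro}

\begin{proof}
Since $\beta>1$ and $2\beta-1>d/2$, the Sobolev product rule gives $\|(z\cdot\nabla)w\|\le C\|\Lambda^\beta z\|\,\|\Lambda^\beta w\|$. By \eqref{K}, $\|\Lambda^\beta K(t)\|$ is integrable on $(0,T)$. Solutions in the stated class are therefore unique, by the singular Gronwall lemma. For small $\|v\|_\infty$, the contraction principle gives a solution with $\sup_t\|\Lambda^\beta z\|\le C\|v\|_\infty$. Hence
\begin{equation}\label{quad}
\|z(T)-L_Tv\|\le C\|v\|_\infty^2.
\end{equation}

By Theorem \ref{T1}, there is $v_1$ with $\|L_Tv_1-y\|\le\delta^{1/2}/2$ and $\|v_1\|_\infty\le\exp(CI(\delta)^\kappa)=\delta^{-o(1)}$. By \eqref{quad}, the control $\delta v_1$ achieves the required accuracy. This gives the upper bound.

Conversely, let $v$ achieve this accuracy. If $\|v\|_\infty\le\delta^{3/4}$, then \eqref{quad} gives $\|L_T(v/\delta)-y\|\le C\delta^{1/2}$. So in all cases
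\[
\|v\|_\infty/\delta\ge\min\{\delta^{-1/4},\,\mathcal C_\infty(y,C\delta^{1/2})\}.
\]
Since $I(C\delta^{1/2})\asymp I(\delta)$ and $I(\delta)^\kappa=o(\log(1/\delta))$, the lower bound follows.
\end{proof}

We now turn to the mean-square error. Noise which arrives just before time $T$ can only be offset by a large drift, a mechanism familiar from equations without memory \cite{LYZ}. Outside $\omega$ the control must also act through the dissipation, and this determines the exponent.

\begin{theorem}\label{T2}
Suppose that conditions (1) and (3) hold. There is $c>0$ with the following property. Let $z_0,z_T\in H$ be deterministic, let $z$ be a mild solution of \eqref{eq} with an admissible control $v$, and put $\eps=(\EE\|z(T)-z_T\|^2)^{1/2}$. For the Stokes system,
\begin{equation}\label{noise}
\eps\ge c(1+\|v\|_{ad})^{-\frac{2\eta-1}{2\eta}}.
\end{equation}
For the Navier-Stokes system, if $\mathcal E=\sup_t(\EE\|z(t)\|^4)^{1/2}$ is finite, then
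\[
\eps\ge c\min\Big\{(1+\|v\|_{ad})^{-\frac{2\eta-1}{2\eta}},\ (1+\mathcal E)^{-(2\eta-1)}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $g$ be as in condition (3), and set $\mathcal E=0$ in the Stokes case. Write $|\cdot|_2$ for the mean-square norm. For $0<\delta<T$, let $\EE_\delta$ denote conditional expectation given the filtration at time $T-\delta$. Put $Y=\langle z(T),g\rangle$. Since $z_T$ is deterministic, $|Y-\EE_\delta Y|_2\le\|g\|\eps$. By \eqref{mild},
\[
Y-\EE_\delta Y=Y_1+(1-\EE_\delta)(Y_2+Y_3),
\]
where
\begin{gather*}
Y_1=\sum_m\int_{T-\delta}^T\langle\hbar_m(s,z(s)),K(T-s)g\rangle\,dW_m(s),\\
Y_2=\int_{T-\delta}^T\langle v(s),\one K(T-s)g\rangle\,ds,\qquad
Y_3=\int_{T-\delta}^T\langle G(z(s)),K(T-s)g\rangle\,ds.
\end{gather*}
It\^o's isometry, condition (3) and the last estimate in \eqref{K} give $|Y_1|_2\ge c\delta^{\eta-1/2}-C\delta^{2\eta-1/2}$. Since $\one g=0$, the same estimate gives $\|\one K(t)g\|\le Ct^{2\eta-1}$, and so $|Y_2|_2\le C\delta^{2\eta-1/2}\|v\|_{ad}$. Finally, $g\in D(A^2)$, so $\|\nabla K(t)g\|_{L^\infty}\le Ct^{\eta-1}$ and $|Y_3|_2\le C\delta^\eta\mathcal E$. Therefore
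\[
\|g\|\eps\ge\delta^{\eta-1/2}\big(c-C\delta^\eta(1+\|v\|_{ad})-C\delta^{1/2}\mathcal E\big).
\]
Taking $\delta$ to be a small fixed multiple of $\min\{(1+\|v\|_{ad})^{-1/\eta},(1+\mathcal E)^{-2}\}$ proves both assertions.
\end{proof}

\begin{rmk}
The regularized controls $v^\lambda$ of \cite{CRN} are estimated there with a factor $1/\lambda$. Under conditions (1) and (3), \eqref{noise} shows that any controls of size $O(1/\lambda)$ leave the Stokes system at a distance at least $c\lambda^{1-1/(2\eta)}$, in mean square, from every deterministic target as $\lambda\to0$.
\end{rmk}

\section{Example}

We show that the exponent in \eqref{noise} cannot be improved. Assume condition (1) and let $\eta>1/2$. Take any nonzero smooth divergence-free field $g_0$ with compact support in $\omega$, and consider
\begin{equation}\label{ex}
{}^CD^\eta z=-A_\alpha z+P\one v+A_\alpha g_0\,\frac{dW}{dt},\qquad z(0)=0,
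\end{equation}
where $W$ is a scalar Brownian motion. The target is the state of rest.

\begin{prop}\label{P2}
For the system \eqref{ex}, as $\eps\to0$,
\[
\inf\{\|v\|_{ad}:\ \EE\|z(T)\|^2\le\eps^2\}\asymp\eps^{-\frac{2\eta}{2\eta-1}}.
\]
\end{prop}

\subsection{Verification and Construction of the Control}

\begin{proof}
For the lower bound it suffices to check condition (3). This is an antilocality property of the kind introduced by Segal and Goodman \cite{SG}. Take balls $B\Subset B'\Subset\cO\setminus\overline\omega$. Suppose, for contradiction, that $\langle A_\alpha g_0,\curl^*\psi\rangle=0$ for all $\psi\in C_c^\infty(B')$. For $\psi\in C_c^\infty(B)$ put $g=\curl^*\psi$ and
\[
f(\xi)=\langle(A_\alpha-\xi^\alpha)g_0,R(\xi)g\rangle=\sum_k\frac{\xi_k^\alpha-\xi^\alpha}{\xi_k^2-\xi^2}\langle g_0,e_k\rangle\langle g,e_k\rangle.
\]
The function $(1-u^\alpha)/(1-u^2)$ is bounded on $\re u\ge0$. Hence $f$ is bounded and holomorphic in the right half-plane, and continuous up to its boundary. By Lemma \ref{res} with $\Theta=\pi/2$, it decays exponentially on the imaginary axis. Poisson's inequality forces $f=0$.

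Comparing $f(is)$ with $f(-is)$ gives $\sin(\pi\alpha/2)\langle g_0,(A+s^2)^{-1}g\rangle=0$ for all $s>0$. Here $\sin(\pi\alpha/2)\ne0$. By analytic continuation and taking residues, $\langle\Pi_Xg_0,g\rangle=0$ for all $X$. As $\psi$ is arbitrary, $\curl\Pi_Xg_0=0$ on $B$. Lemma \ref{vort} now gives $g_0=0$, a contradiction.

For the upper bound, fix $0\le\chi\in C_c^\infty(0,1)$ with integral one, and let $0<\delta<T$. For $0\le r\le T-\delta$ put
\[
\theta_r=\tfrac12\sqrt{\delta(T-r)}\le\tfrac12(T-r),\qquad\chi_r(s)=\theta_r^{-1}\chi\big((s-r)/\theta_r\big).
\]
The function ${}^CD^\eta\chi$ is bounded and is $O(s^{-1-\eta})$ at infinity. Hence ${}^CD^\eta\chi_r$ has squared $L^2$ norm at most $C\theta_r^{-1-2\eta}$. It vanishes for $s\le r$. Define the adapted control
\[
v(s)=g_0\int_0^{\min(s,T-\delta)}({}^CD^\eta\chi_r)(s)\,dW(r).
\]
It\^o's isometry and $\eta>1/2$ give
\begin{equation}\label{size}
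\|v\|_{ad}^2\le C\int_\delta^\infty(\delta t)^{-\eta-1/2}\,dt\le C\delta^{-2\eta}.
\end{equation}

The field $\chi_r(s)g_0$ vanishes at $s=0$ and at $s=T$. It solves the deterministic Stokes system with force $g_0\,{}^CD^\eta\chi_r+\chi_rA_\alpha g_0$. Therefore
\[
L_T(g_0\,{}^CD^\eta\chi_r)=-\int_0^T\chi_r(s)K(T-s)A_\alpha g_0\,ds.
\]
By the stochastic Fubini theorem,
\[
z(T)=\int_0^{T-\delta}\!\Big(\int_0^T\chi_r(s)[K(T-r)-K(T-s)]A_\alpha g_0\,ds\Big)dW(r)+\int_{T-\delta}^TK(T-r)A_\alpha g_0\,dW(r).
\]
By \eqref{K}, the inner integral has norm at most $C\theta_r(T-r)^{\eta-2}$. Since $\eta<1$,
\[
\EE\|z(T)\|^2\le C\delta\int_\delta^\infty t^{2\eta-3}\,dt+C\int_0^\delta t^{2\eta-2}\,dt\le C\delta^{2\eta-1}.
\]
Choose $\delta$ so that the right-hand side equals $\eps^2$. Then \eqref{size} gives the upper bound.
\end{proof}

\subsection{Results and Interpretation}

Take $\eta=0.7$, as in the example of \cite{CRN}, but let the control act on a set satisfying condition (1). Without noise, the cost of moving from rest to within $\eps$ of the first Stokes eigenfunction behaves as follows.
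\[
\begin{array}{c|l}
\alpha&\text{cost as }\eps\to0\\\hline
1.15&\log\mathcal C_2\asymp(\log\frac1\eps)^{1/4}\\[2pt]
1.3&\log\mathcal C_2\asymp(\log\log\frac1\eps)^{13/6}\\[2pt]
1.8&\mathcal C_2\text{ stays bounded}
\end{array}
\]
In all three cases, any noise satisfying condition (3) raises the mean-square cost of every deterministic target to at least $c\eps^{-7/2}$. The system \eqref{ex} attains this rate for the target zero. We do not claim a matching upper bound for every such noise.

\end{document}
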